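# Finite-Time Safe Learning Without Invariant Sets for Noise-Free Linear Systems with State and Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that learn to control a constrained system usually start from a quantitative safety certificate, such as an invariant set, a decay rate or a constraint margin. We show that noise-free linear systems with measured state need none. We assume a known bound on the norm of the unknown pair $(A,B)$, a detectable quadratic cost, and closed convex constraints with the origin in their interior. Any deterministic baseline controller that regulates the plant within the constraints can then be converted into one that never violates them, costs at most $\varepsilon$ more, and is exactly optimal for the constrained problem after finitely many steps. Suppose that there are $n$ states and $m$ inputs, and that the baseline satisfies the constraints strictly. Then $n+m$ steps suffice if the baseline is a linear gain. For general baselines, the best worst-case number of steps is of order $mn$ when $m\le n/2$. A variant for linear baselines learns an approximately optimal gain under small disturbances.

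## 1 Introduction

A learning controller has to perturb the plant, and in safety-critical applications the perturbations must respect the state and input limits. Chakrabarty, Quirynen, Danielson and Gao [1] studied this problem through approximate dynamic programming, for noise-free linear systems with an unknown state matrix. They assume persistent excitation, together with knowledge of the input matrix, a stabilizing gain and a constraint admissible invariant ellipsoid. Their Theorem 1 gives constraint satisfaction and asymptotic stability for the feedback without its exploration signal. Their Theorem 2 gives convergence in the limit to the unconstrained linear quadratic regulator (LQR), under tuning conditions that involve the unknown Riccati solution.

Related work falls mostly into two groups. The first enforces constraints through a quantitative certificate. Adaptive predictive control and safe input design use terminal invariant sets [2,3]. Statistical guarantees under stochastic disturbances, including rate-optimal regret bounds, start from a sufficiently accurate model or from a safe controller with quantified slack [4–7]. The second group minimizes the number of samples but imposes no state constraints. Van Waarde [8] identifies a controllable system from $n+m$ transitions, and [9,10] extend the method to stabilizable systems. Between these groups, Ahmadi et al. [11] characterize safe learning when the plant can be reinitialized. For systems with inputs, they treat only one-step safety.

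In this paper we attain the unconstrained sample count on a single trajectory that is safe for all time, without any certificate. The key observation is that a small probe can always be undone exactly. The effort needed does not depend on how controllable or how stable the plant is, so the controller can reserve room for the reversal before it knows how to perform it. Keeping a way back is an established principle of safe exploration [12,13], and our rule for choosing informative inputs comes from [8–10]. To our knowledge, the use of a uniform reversal bound and the resulting guarantees are new.

We make three **contributions**, each assuming a known norm bound on $(A,B)$ and a detectable cost.

1. For noise-free plants, safe learning of the *constrained* optimum in finite time is possible whenever deterministic safe regulation is possible (Theorem 1 and Corollary 1). Compared with [1], this removes the known input matrix, the ellipsoid, the excitation assumption and the tuning conditions. The guarantee also covers the exploration signal.
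2. Under the hypotheses of [1], learning ends within $n+1$ steps almost surely. With $B$ unknown and a strictly feasible baseline, it ends within $n+m$ steps for a linear gain, and within $n+m(2n+m)$ steps in general (Theorem 2). The first two counts are sharp for determining the Riccati solution and gain. The third is sharp in order for $m\le n/2$ (Theorems 3 and 5).
3. A modified controller remains safe under disturbances of size $\eta$, if a linear baseline tolerates a fixed multiple of $\eta$. For a controllable plant with a stabilizing, strictly feasible baseline and small $\eta$, it learns the LQR gain to accuracy $O(\eta)$ (Theorem 4).

Sections 2 and 3 fix notation and state the problem. Section 4 constructs the controller and Section 5 proves its properties. Section 6 gives examples that mark the limits of safe learning, and Section 7 concludes.

## 2 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $e_j$ for the standard basis vectors. A matrix is Schur if its spectral radius is less than one. For a trajectory, we set $z_t=(x_t,u_t)$ and

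$$S_t=\operatorname{span}\{z_0,\dots,z_{t-1}\},\qquad X_t=\operatorname{span}\{x_0,\dots,x_{t-1}\}.$$

The unit cube is $\{z:|z|_\infty\le1\}$.

## 3 Motivation

### 3.1 Problem statement

Consider the plant and cost

$$x_{t+1}=Ax_t+Bu_t=\Theta z_t,\qquad J=\sum_{t\ge0}\ell(z_t),\qquad \ell(x,u)=x^\top Qx+u^\top Ru, \tag{1}$$

where $x_t\in\mathbb R^n$ is measured, $u_t\in\mathbb R^m$, $\Theta=[A\ B]$, $Q\succeq0$ and $R\succ0$. The constraint is $z_t\in\mathcal Z$, where $\mathcal Z$ is a known closed convex set with $0\in\operatorname{int}\mathcal Z$. We take $x_0\ne0$, since otherwise $u\equiv0$ is optimal.

A trajectory is *admissible* if $z_t\in\mathcal Z$ for all $t$ and $z_t\to0$. It is *strictly admissible* if, in addition, $z_t\in\operatorname{int}\mathcal Z$ for all $t$. A deterministic controller maps histories $(z_0,\dots,z_{t-1},x_t)$ to inputs. It is (strictly) admissible if its closed-loop trajectory from $x_0$ is.

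**Assumption 1.** The pair $(A,Q^{1/2})$ is detectable, and a number $M\ge1$ with $\|\Theta\|\le M$ is known.

**Assumption 2.** An admissible deterministic controller $\pi$, called the *baseline*, is known.

The baseline may be nonlinear, discontinuous or time-varying. We denote its trajectory by $\bar z_t=(\bar x_t,\bar u_t)$ and its cost by $J^\pi$. Neither is known in advance.

**Remark 1.** The setting of [1] has a known $B$, an observable cost, and known $K_0$, $P_0\succ0$ and $\rho>0$ with the following property.

**(E)** The matrix $A+BK_0$ is Schur and maps $\mathcal E=\{x:x^\top P_0x\le\rho\}$ into itself, $x_0\in\mathcal E$, and $(x,K_0x)\in\mathcal Z$ for all $x\in\mathcal E$.

Both assumptions then hold, with the baseline $u=K_0x$ and

$$M=(\|P_0\|\,\|P_0^{-1}\|)^{1/2}+\|B\|(1+\|K_0\|).$$

Let $V(x)$ be the infimum of $J$ over all trajectories that start at $x$ and stay in $\mathcal Z$. A trajectory is *optimal from time $t$* if its tail attains $V(x_t)$. Our **objective** is an admissible controller whose trajectory is optimal from a finite, and preferably early, time.

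### 3.2 Overview of constrained LQR

The following facts are essentially those of [14]. We include a proof for our level of generality.

**Lemma 1.** *Let $(A,B)$ be stabilizable and $(A,Q^{1/2})$ detectable. Let $P_\infty$ be the stabilizing Riccati solution and $K_\infty$ the LQR gain.*

*(a) There is $c_1>1$ such that $\sum_t|z_t|^2\le c_1(|x_0|^2+J)$ along every trajectory.*

*(b) If an admissible trajectory starts at $x$, then $V(x)$ is finite and is attained by a unique trajectory. That trajectory is admissible and satisfies $u_t=K_\infty x_t$ for all large $t$.*

*(c) For each $\bar v$ there are $C$ and $\lambda<1$ such that this trajectory satisfies $|z_t|\le C\lambda^t|x|$ whenever $V(x)\le\bar v$.*

*Proof.* (a) Choose $Y$ with $A-YQ^{1/2}$ Schur. Apply Young's convolution inequality to

$$x_{t+1}=(A-YQ^{1/2})x_t+YQ^{1/2}x_t+Bu_t,$$

and use $R\succ0$.

(b) There is $r_0>0$ such that LQR trajectories from the ball $|x|\le r_0$ stay in $\mathcal Z$. On this ball, $V(x)=x^\top P_\infty x$. Every admissible trajectory enters the ball, so $V$ is finite at its initial state.

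A minimizing sequence of inputs is bounded in $\ell^2$ and has a termwise convergent subsequence. The limit is a minimizer, by closedness of $\mathcal Z$ and Fatou's lemma. It is unique by strict convexity and tends to zero by (a). Its tails are optimal, so it follows $K_\infty$ once it enters the ball.

(c) If $V(x)\le\bar v$, then $V(x)\le c_2|x|^2$ with $c_2=\max\{\|P_\infty\|,\bar v/r_0^2\}$. The function $V$ does not increase along the optimal trajectory. With $c=c_1(1+c_2)$, part (a) shows that $s_t=\sum_{k\ge t}|z_k|^2$ satisfies

$$s_t\le c|x_t|^2\le c(s_t-s_{t+1}).$$

Hence $s_t\le c(1-1/c)^t|x|^2$. ∎

Let $\mathcal R$ be the smallest $A$-invariant subspace containing $x_0$ and $\operatorname{im}B$, and let $d=\dim\mathcal R$. No state trajectory from $x_0$ leaves $\mathcal R$.

Under Assumptions 1 and 2, Lemma 1 applies to the plant restricted to $\mathcal R$. Detectability passes to invariant subspaces. For stabilizability, take the quotient of $\mathcal R$ by the controllable subspace. The class of $x_0$ is cyclic for the map induced by $A$, and its iterates are the classes of $\bar x_t$. These tend to zero, so the induced map is Schur.

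From now on, $P_\infty$ and $K_\infty$ refer to the restricted plant. They are the usual matrices when $\mathcal R=\mathbb R^n$. This holds for controllable plants, and also whenever the excitation assumption of [1] holds.

### 3.3 Unconstrained experiment design

At time $t$ the data determine $\Theta$ on $S_t$, because $\Theta z_i=x_{i+1}$. When $B$ is unknown, we call the data *complete* if

$$\{x_t\}\times\mathbb R^m\subseteq S_t. \tag{2}$$

When $B$ is known, we call them complete if

$$x_t\in X_t\quad\text{and}\quad\operatorname{im}B\subseteq X_t. \tag{3}$$

The next lemma is the stopping argument of [8–10].

**Lemma 2.** *Condition (3) implies $X_t=\mathcal R$. Condition (2) implies (3) and $S_t=\mathcal R\times\mathbb R^m$. In either case, complete data determine the plant on $\mathcal R$.*

*Proof.* Under (3), $Ax_i=x_{i+1}-Bu_i\in X_t$ for $i<t$. Thus $X_t\subseteq\mathcal R$ is invariant and contains $x_0$ and $\operatorname{im}B$, so it equals $\mathcal R$. Under (2), we have $x_t\in X_t$ and $S_t=X_t\times\mathbb R^m$. Therefore $\operatorname{im}B\subseteq\Theta S_t=\operatorname{span}\{x_1,\dots,x_t\}\subseteq X_t$. ∎

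If the data are incomplete, the inputs $u$ with $(x_t,u)\in S_t$ form an empty set or a proper affine subspace. An arbitrarily small change to any proposed input therefore enlarges $S_t$. The difficulty is to know how small a change is safe, since its effect may grow for an arbitrarily long time (Section 6.1).

## 4 Reversible Exploration

### 4.1 Model-based reversal

**Lemma 3.** *Let $F\in\mathbb R^{d\times d}$ and $G\in\mathbb R^{d\times m}$ have norm at most $M$, where $M\ge1$. Let $|v_0|,\dots,|v_{p-1}|\le\delta$. There are $v_p,\dots,v_{p+d-1}$ such that the solution of $\tilde x_{t+1}=F\tilde x_t+Gv_t$ with $\tilde x_0=0$ satisfies*

$$\tilde x_{p+d}=0,\qquad |(\tilde x_t,v_t)|\le2(3M^2)^{p+d}\delta\quad(0\le t<p+d).$$

*Proof.* Let $\sum_{i<d}\alpha_{k,i}\zeta^i$ be the remainder of $\zeta^k$ modulo the characteristic polynomial of $F$. We claim that

$$F^k=\sum_{i<d}\alpha_{k,i}F^i,\qquad \sum_{i<d}|\alpha_{k,i}|\le(3M)^k. \tag{4}$$

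The identity follows from the Cayley–Hamilton theorem. For the bound, let $\mu_1,\dots,\mu_d$ be the eigenvalues of $F$, and put $q_j=\prod_{i\le j}(\zeta-\mu_i)$. The polynomials $q_0,\dots,q_{d-1}$ form a basis modulo $q_d$. Give $\sum_jc_jq_j$ the norm $\sum_j|c_j|(1+M)^j$, which dominates the sum of the moduli of its monomial coefficients. Since $\zeta q_j=q_{j+1}+\mu_{j+1}q_j$, multiplication by $\zeta$ has norm at most $1+2M\le3M$. This proves (4).

Now set

$$v_{p+d-1-i}=-\sum_{j<p}\alpha_{p+d-1-j,\,i}\,v_j\qquad(0\le i<d).$$

Then

$$\tilde x_{p+d}=\sum_{j<p}\Big(F^{p+d-1-j}-\sum_{i<d}\alpha_{p+d-1-j,\,i}F^i\Big)Gv_j=0.$$

By (4),

$$\sum_t|v_t|\le2\delta\sum_{k<p+d}(3M)^k\le(3M)^{p+d}\delta.$$

Finally, $|\tilde x_t|\le M^{p+d}\sum_j|v_j|$. ∎

The bound contains no controllability Gramian and no stability margin. A weakly controllable mode is hard to move back, but the probe was equally unable to move it.

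### 4.2 Data-driven implementation

Put $L=2n+m$ and $\Gamma=2(3M^2)^L$. Suppose that the baseline has been followed until time $t$. We say that the *forecast succeeds* at $t$ if

$$\bar z_t,\dots,\bar z_{t+L-1}\in S_t\cap\operatorname{int}\mathcal Z. \tag{5}$$

This can be decided from the data. The pair $\bar z_t$ is known. Whenever $\bar z_k\in S_t$, the data give $\bar x_{k+1}$, and $\pi$ then gives $\bar u_{k+1}$. A successful forecast thus returns all $L$ pairs exactly.

**Algorithm 1.** *Input:* $\pi$, $M$ and $\varepsilon>0$.

At each time, first test whether the data are complete. At the first time $\tau$ at which they are, go to step 3.

1. **Follow.** Apply $\pi$ until the first time $s$ at which the forecast succeeds.
2. **Probe.** Choose $r>0$ such that the closed balls of radius $r$ around $\bar z_s,\dots,\bar z_{s+L-1}$ lie in $\mathcal Z$, and
$$\max\{\|Q\|,\|R\|\}\sum_{k=s}^{s+L-1}(2r|\bar z_k|+r^2)\le\varepsilon. \tag{6}$$
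For $t\ge s$, apply $u_t=\bar u_t+v_t$, where $|v_t|\le\delta:=r/\Gamma$ and $z_t\notin S_t$.
3. **Optimize.** Apply the optimal constrained input sequence from $x_\tau$ for the plant on $\mathcal R$.

In step 2, one of $0,\delta e_1,\dots,\delta e_m$ is always a valid choice of $v_t$. The *randomized version* instead draws $v_t$ uniformly from all valid choices.

### 4.3 Remarks on computational complexity

A forecast takes at most $L$ evaluations of $\pi$, linear solves and membership tests. Step 3 solves one constrained LQR problem. For polytopic constraints this reduces to quadratic programming over a finite, plant-dependent horizon [14].

Algorithm 1 uses exact rank tests, and its probes are exponentially small in the dimension. For $M>1$, some exponential dependence is unavoidable. The chain $x_{t+1,1}=u_t$, $x_{t+1,i+1}=Mx_{t,i}$ stays in the unit cube only if $|u_t|\le M^{1-n}$.

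## 5 Constraint Satisfaction, Stability, and Finite-Time Convergence

**Theorem 1.** *Suppose Assumptions 1 and 2 hold for the plant (1). For every $\varepsilon>0$, Algorithm 1 has the following properties.*

*(i) The constraint $z_t\in\mathcal Z$ holds for all $t$, including the probing steps.*

*(ii) The time $\tau$ is finite, and the data at time $\tau$ determine $P_\infty$ and $K_\infty$. The trajectory is optimal from time $\tau$, converges to zero exponentially, and satisfies $u_t=K_\infty x_t$ for all large $t$.*

*(iii) The total cost satisfies*

$$J\le\sum_{t<\tau+d}\ell(\bar z_t)+V(\bar x_{\tau+d})+\varepsilon\le J^\pi+\varepsilon.$$

*(iv) Suppose also that $\mathcal Z$ is bounded, that $\pi$ is a stabilizing gain $K_0$, and that $\varepsilon=\varepsilon_0|x_0|^2$ for a fixed $\varepsilon_0>0$. There are $C$ and $\lambda<1$, independent of $x_0$, such that $|z_t|\le C\lambda^t|x_0|$ for every $x_0$ from which $K_0$ is admissible.*

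*Proof.* We first show that $\tau$ is finite. Along the baseline trajectory, the spaces $S_t$ are eventually constant and then contain every $\bar z_k$. Also $\bar z_k\in\operatorname{int}\mathcal Z$ for large $k$, since $\bar z_k\to0$. Hence (5) eventually holds and step 1 ends. Each probing step enlarges $S_t\subseteq\mathcal R\times\mathbb R^m$, so step 2 lasts $p\le d+m$ steps. In particular $p+d\le L$, and every $\bar u_t$ used in step 2 has been forecast.

Suppose that step 2 is entered, so that $\tau=s+p$. Apply Lemma 3 to the plant on $\mathcal R$, in orthonormal coordinates, and to the probes actually used. It extends the actual trajectory by $d$ steps to a comparison trajectory $z'$ with

$$|z'_t-\bar z_t|\le\Gamma\delta=r\quad(s\le t<\tau+d),\qquad x'_{\tau+d}=\bar x_{\tau+d}. \tag{7}$$

The times $s\le t<\tau+d$ lie in the forecast window, so these pairs lie in $\mathcal Z$. Before time $s$, the trajectory is the baseline's. Continue $z'$ optimally from $\bar x_{\tau+d}$, which Lemma 1(b) permits. If step 2 is never entered, let $z'$ follow the baseline until $\tau+d$ and then continue optimally.

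In both cases, $z'$ is admissible and agrees with the actual trajectory up to $x_\tau$. The constraints therefore hold before $\tau$, and an admissible trajectory starts at $x_\tau$. Lemmas 1 and 2 now give (i) and (ii).

Since step 3 is optimal, $J$ is at most the cost of $z'$. With (6) and (7), this gives the first inequality in (iii). The second follows from the definition of $V$.

For (iv), the pair $(A,B)$ is stabilizable, so Lemma 1 holds on $\mathbb R^n$ with constants independent of $x_0$. The initial states are bounded, so there is a common $T_1$ with $\bar z_t\in\operatorname{int}\mathcal Z$ for $t\ge T_1$. By Cayley–Hamilton, every $\bar z_t$ lies in the span of the first $n$ baseline pairs. Hence $\tau\le\max\{n,T_1\}+n+m$.

Part (iii) gives $V(x_\tau)\le J\le c|x_0|^2$ for a constant $c$. Lemma 1(a) then bounds every $|z_t|$ by a constant multiple of $|x_0|$, and Lemma 1(c) gives uniform exponential decay after $\tau$. ∎

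The reversal is never executed. Its existence is enough to make step 3 feasible.

**Corollary 1.** *Fix $x_0$ and a bounded family of plants (1) with $(A,Q^{1/2})$ detectable. The following are equivalent.*

*(a) One deterministic controller is admissible for every plant in the family.*

*(b) One deterministic controller is admissible for every plant in the family and, on each plant, is optimal from a finite time.*

*Proof.* Use the controller in (a) as the baseline in Theorem 1. The converse is immediate. ∎

Assumption 2 therefore cannot be weakened, and learning does not shrink the set of initial states that can be handled safely. We next bound the learning time.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(i) Let $\pi$ be a gain $K_0$ that is strictly admissible or satisfies (E). The ellipsoid need not be known. If $B$ is unknown, then $\tau=d+m$. If $B$ is known, the randomized version has $\tau\le d+1$ almost surely.*

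*(ii) For every strictly admissible baseline, $\tau\le d+m(2n+m)$.*

*Proof.* (i) Put $F=A+BK_0$, $\mathcal K=\operatorname{span}\{F^tx_0:t\ge0\}$ and $k=\dim\mathcal K$. The states $\bar x_0,\dots,\bar x_{k-1}$ are independent, and the corresponding pairs span every $\bar z_t$. Thus step 1 does not end before time $k$. It ends at time $k$ provided that $\bar z_t\in\operatorname{int}\mathcal Z$ for $t\ge k$.

Under strict admissibility this condition is given. Under (E), it follows from Pták's critical exponent theorem [15], whose argument we recall. The map $F$ is nonexpansive in the norm $|x|_{P_0}=(x^\top P_0x)^{1/2}$. The sets

$$U_j=\{x\in\mathcal K:|F^jx|_{P_0}=|x|_{P_0}\}$$

are therefore null spaces of positive semidefinite forms, with $U_{j+1}\subseteq U_j$ and $FU_{j+1}\subseteq U_j$. If $U_{j+1}=U_j$, the Schur matrix $F$ maps this subspace isometrically into itself, so the subspace is zero. Hence $U_k=\{0\}$, and $\bar x_t\in\operatorname{int}\mathcal E$ for $t\ge k$. Each such $\bar z_t$ equals $\kappa z$ for some $z\in\mathcal Z$ and $0\le\kappa<1$, so it lies in $\operatorname{int}\mathcal Z$.

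If $B$ is unknown, every step before $\tau$ thus enlarges $S_t$. By Lemma 2, $\tau=\dim S_\tau=d+m$.

Suppose that $B$ is known, and let $k<t\le\tau$. The space $X_t$ is fixed before $v_{t-1}$ is drawn. If $\operatorname{im}B\not\subseteq X_t$, then $x_t\notin X_t$ almost surely. If $\operatorname{im}B\subseteq X_t$, then $x_t\in X_t$ implies $t=\tau$. Almost surely, then, no time $t<\tau$ other than $k$ has $x_t\in X_t$. This gives $d=\dim X_\tau\ge\tau-1$.

(ii) Call $t<\tau$ *idle* if $z_t\in S_t$. At most $d+m$ times are not idle, and idle times occur only in step 1. Write $\bar S_t$ for the spans along the baseline trajectory.

At an idle time $t$ the forecast fails. By strict admissibility, there is a first $t'\in\{t+1,\dots,t+L-1\}$ with $\bar z_{t'}\notin\bar S_t$. Then $\bar z_{t'-1}\in\bar S_{t'-1}=\bar S_{t'}=\bar S_t$, and so

$$\bar x_{t'}\in\Theta\bar S_{t'-1}=\operatorname{span}\{\bar x_1,\dots,\bar x_{t'-1}\}.$$

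Some element of $\bar S_{t'}$ therefore has the same state component as $\bar z_{t'}$. Their difference lies in $\{0\}\times\mathbb R^m$ and in $\bar S_{t'+1}$, but not in $\bar S_{t'}$.

The dimension of $\bar S_j\cap(\{0\}\times\mathbb R^m)$ increases at most $m$ times. There are thus at most $m$ such times $t'$, and each accounts for at most $L-1$ idle times. Hence $\tau\le d+m+m(L-1)=d+mL$. ∎

The counts in Theorem 2(i) cannot be reduced, even by a method that seeks only $(P_\infty,K_\infty)$ and builds no model. Part (i) below is a local form of the observation in [16] that data sufficient for LQR essentially identify the plant.

**Theorem 3.** *Let $Q\succ0$.*

*(i) Suppose that $\mathcal R=\mathbb R^n$, $A\ne0$, $\|\Theta\|<M$, and $K_0$ is stabilizing and strictly admissible. Any record of fewer than $n+m$ transitions is consistent with another plant that satisfies these hypotheses and has a different pair $(P_\infty,K_\infty)$.*

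*(ii) Let $n\ge2$ and $m\le n$. There is a family of plants with common $B$, $K_0$ and $\mathcal E$ satisfying (E), with the following property. On one controllable member, no controller that is almost surely safe on every member determines $(P_\infty,K_\infty)$ from $n$ transitions.*

*Proof.* (i) Choose $\xi=(\xi_x,\xi_u)\ne0$ orthogonal to all recorded pairs. Every plant $\Theta+a\xi^\top$ fits the record. For small $a\in\mathbb R^n$, it also satisfies the hypotheses. In particular, strict admissibility persists by uniform exponential decay and by continuity over a finite horizon.

Suppose that all these plants have the same pair $(P,K)$. Put $F=A+BK$ and $\psi=\xi_x+K^\top\xi_u$. Then

$$P=Q+K^\top RK+(F+a\psi^\top)^\top P(F+a\psi^\top)$$

for all small $a$. Since $P\succ0$, the term quadratic in $a$ forces $\psi=0$. It follows that $\xi_u\ne0$. The gain equation

$$RK+(B+a\xi_u^\top)^\top PF=0$$

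then gives $\xi_ua^\top PF=0$ for all small $a$. Thus $F=0$, so $K=0$ and $A=0$, a contradiction.

(ii) Let $\mathcal Z$ be the unit cube and $\mathcal E$ the unit ball. Take $x_0=e_1$, $K_0=0$ and $B=[e_n\ \cdots\ e_{n-m+1}]$, and let $A$ range over all Schur matrices of norm at most one.

If $(Bu_0)_i\ne0$, one of the plants $A=\pm\kappa e_ie_1^\top$ with rational $\kappa\in(0,1)$ violates the constraints at time 1. These plants are countable and the law of $u_0$ does not depend on the plant, so $u_0=0$ almost surely.

Now take the controllable plant with $Ae_1=0$ and $Ae_i=e_{i-1}/2$ for $i\ge2$. It has $x_1=0$, so some $\xi_x\ne0$ is orthogonal to $x_0,\dots,x_{n-1}$. For small $a$, the plants $A+a\xi_x^\top$ belong to the family and fit the first $n$ transitions. Here $\psi=\xi_x\ne0$, so the argument in (i) shows that their pairs $(P_\infty,K_\infty)$ are not all equal. ∎

Reversible exploration also works with inexact data. Consider

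$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad |w_t|\le\eta,$$

with $\eta>0$ known and the baseline $u=K_0x$. A model $\hat\Theta$ is *consistent* with a record if $\|\hat\Theta\|\le M$ and $|x_{t+1}-\hat\Theta z_t|\le\eta$ for every recorded transition.

Put $F=A+BK_0$, $N=m(n+1)+n$ and $H=N+n$. With $\bar z_t$ the undisturbed baseline trajectory, define

$$\gamma=\min\Big\{1,\ \min_{t<H}\operatorname{dist}(\bar z_t,\mathcal Z^c)\Big\},\qquad \sigma=\min\big\{1,\ \sigma_n([B\ FB\ \cdots\ F^{n-1}B])\big\},$$

where $\sigma_n$ is the $n$th singular value. The controller knows neither number.

**Theorem 4.** *There are a constant $C\ge1$, depending only on $n,m,M,\|K_0\|$, and a controller with the following properties. Suppose Assumption 1 holds and $u=K_0x$ keeps $z_t\in\mathcal Z$ under all disturbances bounded by $C\eta$. Then, under all disturbances bounded by $\eta$:*

*(i) The constraint $z_t\in\mathcal Z$ holds for all $t$.*

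*(ii) If $(A,B)$ is controllable and $\gamma\ge C\eta$, every model consistent with the first $N$ transitions satisfies $\|\hat\Theta-\Theta\|\le C\eta/(\gamma\sigma)$.*

*(iii) Fix a controllable plant for which $K_0$ is stabilizing and strictly admissible. For all sufficiently small $\eta$, the controller switches in finite time to a gain $\hat K$ with $\|\hat K-K_\infty\|\le C'\eta$ and $\limsup_t|x_t|\le C'\eta$. Here $C'$ is independent of $\eta$.*

*Proof.* In (i) and (ii), all constants depend only on $n,m,M,\|K_0\|$.

*The experiment.* Apply $u_t=K_0x_t+v_t$, and put $t_j=j(n+1)$. Set $v_{t_j-1}=\delta e_j$ for $1\le j\le m$, and $v_t=0$ at all other times $t<N$. The amplitude $\delta$ is chosen at time $n$, as described below. At time $N$, select a consistent model and put $\hat F=\hat A+\hat BK_0$. Obtain $v_N,\dots,v_{H-1}$ from Lemma 3 applied to $(\hat F,\hat B)$, so that $|v_t|=O(\delta)$. Set $v_t=0$ afterwards.

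*Model errors.* For any consistent model, the matrices $D=F-\hat F$ and $E=B-\hat B$ satisfy

$$|Dx_t+Ev_t|\le2\eta,\qquad F^k-\hat F^k=\sum_{i<k}\hat F^{k-1-i}DF^i. \tag{8}$$

For $0\le j\le m$ and $k\le n$, we have $x_{t_j+k}=F^kx_{t_j}+O(\eta)$. The unforced steps thus give $|DF^kx_{t_j}|=O(\eta)$ for $k<n$. By (4), this extends to

$$|DF^kx_{t_j}|=O(\eta)\qquad(k\le2H). \tag{9}$$

For $j\ge1$,

$$x_{t_j-1}=F^nx_{t_{j-1}}+O(\eta),\qquad x_{t_j}=F^{n+1}x_{t_{j-1}}+\delta Be_j+O(\eta).$$

Substituting these into (8) and (9) yields, for $k\le H$,

$$\delta\|E\|=O(\eta),\qquad \delta\|DF^kB\|=O(\eta),\qquad \delta\|F^kB-\hat F^k\hat B\|=O(\eta). \tag{10}$$

*The amplitude.* The case $j=0$ of (9) uses only the first $n$ transitions. By (8), any model consistent at time $n$ therefore predicts $\bar z_0,\dots,\bar z_{H-1}$ to within $O(\eta)$. It gives an estimate $\hat\gamma$ with $|\hat\gamma-\gamma|\le c_1\eta$. Let $c_2\eta$ and $c_3\delta$ bound the effects of $w$ and $v$, respectively, on $z_t$ for $t<H$. Choose

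$$\delta=\max\{0,\ \hat\gamma-(c_1+c_2)\eta\}/c_3.$$

(i) If $\delta=0$, the experiment coincides with the baseline. Otherwise, for $t<H$,

$$|z_t-\bar z_t|\le c_2\eta+c_3\delta\le\gamma,$$

so $z_t\in\mathcal Z$. The reversal gives $\sum_{t<H}\hat F^{H-1-t}\hat Bv_t=0$. Hence, by (10),

$$\Big|\sum_{t<H}F^{H-1-t}Bv_t\Big|\le c_4\eta.$$

The baseline would thus reach the same state $x_H$ if $w_{H-1}$ were replaced by a vector of norm at most $(1+c_4)\eta$. For $C\ge1+c_4$, continuing with $K_0$ is safe.

Let $\hat K$ be the stabilizing LQR gain of the selected model, if it exists. The controller switches to it permanently at the first time $t\ge H$ at which the following test passes: $\hat K$ keeps the constraints from $x_t$ onwards, for every consistent model and every disturbance bounded by $\eta$. The true plant is consistent, so the switch is safe.

(ii) For $C\ge2(2c_1+c_2)$, the hypothesis gives $\delta\ge\gamma/(2c_3)$. By (10), $\|E\|=O(\eta/\gamma)$ and $\|D\|=O(\eta/(\gamma\sigma))$. Since $A-\hat A=D-EK_0$, the claim follows for $C$ large enough.

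(iii) The hypotheses of (i) and (ii) hold for small $\eta$, so all consistent models are within $O(\eta)$ of the plant. The stabilizing Riccati solution is locally smooth in $\Theta$, by the implicit function theorem. Hence $\hat K=K_\infty+O(\eta)$.

The closed loops of all consistent models are then uniformly exponentially stable. The test therefore passes on a ball whose radius is independent of $\eta$. Under $K_0$, the state enters this ball when $\eta$ is small. The bound on $\limsup_t|x_t|$ follows from the same uniform stability. ∎

## 6 Examples

### 6.1 Systems with two states and one input

Let $\mathcal Z$ be the unit cube, and take $x_0=e_1/2$, $B=e_2$, $K_0=0$, $Q=I$ and $R=1$. The baseline is stabilizing and strictly admissible for every plant in this subsection.

*Waiting for a probe to decay can be unsafe.* Let

$$A=\begin{bmatrix}\mu&1\\0&\mu\end{bmatrix},\qquad 0<\mu<1,$$

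so that $\|\Theta\|\le2$. A single probe $\delta$ displaces the first state by $\delta k\mu^{k-1}$ after $k+1$ steps. The peak displacement is unbounded as $\mu\to1$. By contrast, the inputs $\delta,\ 0,\ -3\mu^2\delta,\ 2\mu^3\delta$ from Lemma 3 return the state exactly to the baseline. They displace no coordinate of $z_t$ by more than $3\delta$.

*Neither the bound $M$ nor the allowance $\varepsilon$ can be dropped.* Let

$$A=\begin{bmatrix}1/2&a\\0&0\end{bmatrix}.$$

The trajectory under $u\equiv0$ does not depend on $a$, so neither does the first nonzero input $u_t$ of a deterministic controller. That input gives $x_{t+2,1}=2^{-t-3}+au_t$. A controller that is safe for all real $a$ must therefore apply $u\equiv0$.

Suppose instead that $|a|\le1/2$ and that $J\le J^\pi$ is required for every $a$. The controller must again apply $u\equiv0$, since this is the unique optimum when $a=0$.

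For $a\ne0$, however, $u\equiv0$ is not optimal from any time. The constraints are inactive, and the derivative of the cost with respect to $u_t$ is $2a\sum_{k\ge0}2^{-k}x_{t+2+k,1}\ne0$.

### 6.2 A higher-dimensional family

Without constraints, $n+m$ steps always suffice. With constraints, they need not.

**Theorem 5.** *Let $m\ge1$ and $n\ge m+4$, and take $Q=I$, $R=I$. There are a polytope $\mathcal Z$, an initial state, and a bounded family of stable plants with a common strictly admissible baseline, such that the following holds. On one member of the family, no deterministic controller that satisfies the constraints on every member is optimal from a time earlier than $m(n-m-2)$.*

*Proof.* Put $q=n-m-2$, and write $x=(c,y,h)\in\mathbb R^2\times\mathbb R^m\times\mathbb R^q$. The dynamics are

$$c^+=\operatorname{diag}(\tfrac12,\tfrac14)c,\qquad y^+=Gu,\qquad h_1^+=g^\top u,\qquad h_i^+=h_{i-1}\quad(2\le i\le q).$$

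Initially $c=(1,1)$, $y=0$ and $h=0$. The diagonal entries of $G$ range over $(1,2)$. All other entries of $G$, and all entries of $g$, range over $(-1,1)$.

For $1\le j\le m$, define the affine function

$$\varphi_j(c)=1-8\big(4^{jq}c_2-2^{jq+1}c_1+1\big).$$

At time $t$ it equals $1-8(2^{jq-t}-1)^2$. This is $1$ at $t=jq$ and at most $-1$ at every other time. The constraints are

$$|z|_\infty\le2,\qquad y_j\ge\varphi_j(c)\quad(1\le j\le m),\qquad |h_1|+|h_i|\le1\quad(2\le i\le q).$$

The origin is an interior point, since $\varphi_j(0)=-7$.

The baseline applies $u=e_j$ at time $jq-1$, for $1\le j\le m$, and $u=0$ otherwise. At time $jq$ it gives $y_j\in(1,2)$ and $|y_i|<1$ for $i\ne j$. At all other times $y=0$. At most one entry of $h$ is nonzero at any time, and its modulus is less than one. The baseline is therefore strictly admissible for every plant.

Now fix a controller that is safe on the whole family, and run it on the *nominal* plant $G=\frac32I$, $g=0$. We prove the following claim by induction on $j$.

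*The input channels $j,\dots,m$ vanish before time $jq-1$, and equal $(1,0,\dots,0)$ at that time.*

By the preceding case, these channels vanish before time $(j-1)q$. This is vacuous for $j=1$. Suppose that they are first used at a time $t$ with $(j-1)q\le t\le jq-2$. Put

$$\beta=\tfrac12\sum_{i\ge j}|u_{t,i}|>0,\qquad 0<\nu<\min\{\tfrac12,\tfrac\beta4\}.$$

Modify the nominal plant as follows. Keep $g_i=0$ for $i<j$, and set $g_j=1-\nu$. For $i>j$, choose $g_i=\pm\frac12$ so that the nonzero products $g_iu_{t,i}$, $i\ge j$, have a common sign. Replace row $j$ of $G$ by $g^\top+2\nu e_j^\top$.

The modified plant belongs to the family and agrees with the nominal one on the channels below $j$. The controller therefore applies the same $u_t$, and $|g^\top u_t|\ge\beta$. At time $jq$ we have $|h_{jq-t}|\ge\beta$, where $2\le jq-t\le q$. The constraints $y_j\ge1$ and $|u|_\infty\le2$ also give

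$$h_1=y_j-2\nu u_{jq-1,j}\ge1-4\nu>1-\beta.$$

This violates $|h_1|+|h_{jq-t}|\le1$. The channels $j,\dots,m$ are thus unused before time $jq-1$.

It follows that $u=u_{jq-1}$ is the same for all plants that agree with the nominal one on the channels below $j$. Safety requires

$$1\le G_{jj}u_j+\sum_{i>j}G_{ji}u_i\le2$$

for all $G_{jj}\in(1,2)$ and $G_{ji}\in(-1,1)$. Hence $0<u_j\le1$ and $u_j-\sum_{i>j}|u_i|\ge1$, which proves the claim.

In particular, channel $m$ equals $1$ at time $mq-1$. On the nominal plant, replacing this value by $2/3$ has no other effect than to change the next $y_m$ from $3/2$ to $1$. The constraints still hold and the cost decreases. The trajectory is therefore not optimal from any time $t\le mq-1$. ∎

For $n\ge8$ and $m\le n/2$, Theorems 2(ii) and 5 place the best worst-case learning time for strictly admissible baselines between $mn/4$ and $7mn/2$.

## 7 Concluding Remarks

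For noise-free linear systems with a known norm bound and a detectable cost, any deterministic controller that regulates the plant safely can be made exactly optimal after finitely many steps, at an arbitrarily small extra cost. A strictly admissible linear baseline loses no samples relative to unconstrained identification. A general baseline can force a delay of order $mn$.

Exact optimality relies on exact data. Under disturbances we prove safety and an approximately optimal LQR gain, with constants that grow exponentially in the dimensions. We make no claim about stochastic regret, for which [5–7] apply. It remains open whether the equivalence in Corollary 1 has a counterpart under measurement noise.

## References

[1] A. Chakrabarty, R. Quirynen, C. Danielson and W. Gao, "Approximate dynamic programming for linear systems with state and input constraints," European Control Conference, 2019. arXiv:1906.11369.

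[2] X. Lu and M. Cannon, "Robust adaptive model predictive control with persistent excitation conditions," arXiv:2211.09275.

[3] D. Liu and M. Khosravi, "Safe performance-aware online input design," arXiv:2611.12822.

[4] S. Dean, S. Tu, N. Matni and B. Recht, "Safely learning to control the constrained linear quadratic regulator," arXiv:1809.10121.

[5] Y. Li, S. Das, J. Shamma and N. Li, "Safe adaptive learning-based control for constrained linear quadratic regulators with regret guarantees," arXiv:2111.00411.

[6] B. Schiffer and L. Janson, "Foundations of safe online reinforcement learning in the linear quadratic regulator: $\sqrt T$-regret," arXiv:2504.18657.

[7] S. Hutchinson, N. Jiang and M. Alizadeh, "Rate-optimal regret for the safe learning-based control of the constrained linear quadratic regulator," arXiv:2604.22158.

[8] H. J. van Waarde, "Beyond persistent excitation: Online experiment design for data-driven modeling and control," arXiv:2102.11193.

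[9] D. Gramlich and C. Ebenbauer, "Fast identification and stabilization of unknown linear systems," arXiv:2208.10392.

[10] A. Shakouri, H. J. van Waarde and M. K. Camlibel, "Experiment design using prior knowledge on controllability and stabilizability," arXiv:2512.01876.

[11] A. A. Ahmadi, A. Chaudhry, V. Sindhwani and S. Tu, "Safely learning dynamical systems," arXiv:2305.12284.

[12] T. M. Moldovan and P. Abbeel, "Safe exploration in Markov decision processes," International Conference on Machine Learning, 2012.

[13] K. P. Wabersich and M. N. Zeilinger, "A predictive safety filter for learning-based control of constrained nonlinear dynamical systems," *Automatica*, vol. 129, 2021.

[14] P. O. M. Scokaert and J. B. Rawlings, "Constrained linear quadratic regulation," *IEEE Transactions on Automatic Control*, vol. 43, no. 8, 1998.

[15] V. Pták, "Norms and the spectral radius of matrices," *Czechoslovak Mathematical Journal*, vol. 12, 1962.

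[16] H. J. van Waarde, J. Eising, H. L. Trentelman and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Transactions on Automatic Control*, vol. 65, no. 11, 2020.
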